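# Age-Optimal Selection among Many Rates: Thresholds under Log-Concave Success Probabilities, and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a source that sends status updates back to back, receives immediate feedback, and chooses one of $N$ transmission rates for each update. Each rate has a fixed delay and error probability, and errors are independent. For $N=2$, Yao, Bedewy and Shroff proved that a threshold policy minimizes the average age of information. We prove this for every $N$ when the success probability is log-concave in the rate. That condition is automatic for two rates and holds for outages under Rayleigh fading. For arbitrary parameters, we construct an optimal policy that never raises the rate after a failure, once the age has reached the duration of the longest packet. The restriction on the age can be dropped if $N\le3$, if the mean delays are within a factor two of each other, or if the reciprocal success probability is convex in the rate. Some assumption is necessary. With three rates, every age-threshold policy can be suboptimal even when the mean delays are ordered, contrary to an earlier prediction. With four rates, the factor two cannot be increased. With $N$ part of the input, computing the optimal age exactly is NP-hard.

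**Keywords:** Age of Information, Markov Decision Process, Rate Adaptation, Threshold Policy

## 1 Introduction

A remote monitor is useful only while its information is recent. The *age of information* [1] quantifies this by the time since the newest delivered update was generated. Policies that minimize delay or maximize throughput need not minimize age [2], so basic link-layer decisions have to be examined again under this metric.

One line of work selects among servers or routes that always deliver the packet. Lee and Wang [3] and Atasayar et al. [4] characterize optimal policies for any number of such options. Akar, Cosandal and Ulukus [5] evaluate multi-threshold policies and search over their thresholds. In these models, the age after a transmission does not depend on the age before it.

A second line of work allows losses, so that age accumulates across decisions. Huang et al. [6] formulate packet-length selection as a semi-Markov decision process. Pan et al. [7] choose between a Gilbert–Elliott channel and a reliable channel. Wegener and Jorswieck [8] allow many blocklengths but no feedback, and give conditions under which a constant schedule is optimal.

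The closest work is that of Yao, Bedewy and Shroff [9], whose model we use. They prove that a threshold policy is optimal for two rates [9, Theorem 4.1]. For more rates, they predict without proof that the optimal decision is monotone in the age whenever the mean delays are ordered, and they leave the other cases open [9, Section 5]. Practical links offer many modulation and coding schemes. We therefore ask: *when are age thresholds optimal for many rates, and what structure remains when they are not?* Our contributions are the following.

- For any number of rates, a threshold policy is optimal if the success probability is log-concave in the rate (Theorem 4.1). This contains the two-rate result on age-optimal policies.
- For arbitrary parameters, an optimal policy never raises the rate after a failure that leaves the age above one packet duration. Under any of three further conditions, there is an optimal policy that never does so at any age (Theorem 4.4).
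- Computing the optimal age exactly is NP-hard when the number of rates is part of the input (Theorem 4.6).
- The prediction of [9] fails for three rates whose mean delays increase with the rate. The constants in two of our sufficient conditions are best possible (Theorem 5.1).

Section 2 describes the model, and Section 3 derives the optimality equation. Section 4 gives the structural and computational results. Section 5 discusses their assumptions.

## 2 System Model

The rates form the set $\mathcal U=\{1,\dots,N\}$. A packet sent at rate $j$ occupies the channel for time $d_j$, where $d_1>\dots>d_N>0$. It is lost with probability $p_j\in(0,1)$, independently of the past given the chosen rate. We write $q_j=1-p_j$ for the success probability and $R_j=1/d_j$ for the rate itself. No ordering of the $p_j$ is assumed.

When a transmission ends, the source learns its outcome and immediately sends a fresh packet. Let $a_n$ be the age at the start of stage $n$, with $a_0\ge0$ fixed, and let $u_n$ be the chosen rate. Then $a_{n+1}=d_{u_n}$ after a success, and $a_{n+1}=a_n+d_{u_n}$ after a failure.

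The *mean delay* of rate $j$ is $m_j=d_j/q_j$. Let $*$ denote the largest index that minimizes $m_j$, and put
$$s_j=d_j-q_jm_*=q_j(m_j-m_*)\ge0 .$$
Note that $d_*<m_*$, and that $m_j>m_*$ for $j>*$.

## 3 Optimization Problem

As in [9], we minimize the total average age
$$\bar\Delta(\pi)=\limsup_{t\to\infty}\frac{\sum_{n<t}\mathbb E\left[a_nd_{u_n}+d_{u_n}^2/2\right]}{\sum_{n<t}\mathbb E[d_{u_n}]}$$
over all causal, possibly randomized, policies $\pi$.

A stationary deterministic policy is a map $\zeta:[0,\infty)\to\mathcal U$. It is of *threshold type* if it is nonincreasing, so that at most $N-1$ thresholds describe it. It is a *fallback policy* if $\zeta(a+d_{\zeta(a)})\le\zeta(a)$ for every $a$, that is, if it never raises the rate after a failure. The name comes from automatic rate fallback [10]. Every threshold policy is a fallback policy.

### 3.1 The Optimality Equation

Given a number $\beta$ and a function $h$, define
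$$A_j(a)=(a-\beta)d_j+\tfrac12d_j^2+q_jh(d_j)+p_jh(a+d_j)-h(a).\tag{1}$$

**Proposition 3.1.** *There are a number $\beta$ and a concave function $h$ on $[0,\infty)$, with all slopes in $[m_*,\max_jm_j]$, such that $\min_jA_j(a)=0$ for every $a\ge0$. Every causal policy satisfies*
$$\bar\Delta(\pi)=\beta+\limsup_{t\to\infty}\frac{\sum_{n<t}\mathbb E[A_{u_n}(a_n)]}{\sum_{n<t}\mathbb E[d_{u_n}]}.\tag{2}$$

*Proof.* See Appendix A. ∎

Fix such a pair $(\beta,h)$, and call rate $j$ *greedy at $a$* if $A_j(a)=0$. By (2), $\beta$ is the optimal average age, and any policy that uses only greedy rates from stage 1 onward is optimal. Let $\zeta^*(a)$ be the smallest greedy index at $a$.

We write $h'$ for the right derivative and $h[x,y]=(h(y)-h(x))/(y-x)$ for a chord slope. Chord slopes are at least $m_*$ and are nonincreasing in both endpoints. With $W_j(a)=h(a+d_j)-h(d_j)\ge0$, equation (1) becomes
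$$\frac{A_j(a)}{d_j}=a-\beta+\frac{d_j}2+h[a,a+d_j]-\frac{W_j(a)}{m_j}.\tag{3}$$

### 3.2 Comparison with the Rate of Minimum Mean Delay

Define
$$G(a)=h(d_*)+m_*\Big(a-\beta+m_*-\frac{d_*}2\Big)-h(a),\qquad r_j(a)=\frac{d_j(d_*-d_j)}2-s_ja .$$
The function $G$ measures the gain over using rate $*$ until the next delivery. Evaluating it at $d_*$, and then substituting in (1), gives
$$\beta=m_*+\frac{d_*}2-\frac{G(d_*)}{m_*},\tag{4}$$
$$A_j(a)=G(a)-p_jG(a+d_j)-q_jG(d_j)+\frac{d_j}{m_*}G(d_*)-r_j(a).\tag{5}$$
Let
$$\theta_{\max}=\max_{j>*}\frac{(d_*-d_j)(m_j+d_*)}{2(m_j-m_*)},$$
with $\theta_{\max}=0$ if $*=N$.

**Lemma 3.2.**

*(i) $G$ is convex, nonincreasing and nonnegative.*

*(ii) No rate $j<*$ is greedy at any age.*

*(iii) $h[0,d_*]\le\beta\le m_*+d_*/2$.*

*(iv) There is $\theta\in[0,\theta_{\max}]$ such that rate $*$ is greedy exactly on $[\theta,\infty)$. The function $G$ vanishes there and is strictly decreasing on $[0,\theta]$.*

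*Proof.* See Appendix B. ∎

## 4 Structure and Computation of the Optimal Policy

We use three conditions on the parameters.

- **(C1)** The points $(R_j,\log q_j)$ lie on the graph of a concave function.
- **(C2)** $m_*(q_j-q_{j+1})\ge d_j-d_{j+1}$ for $*\le j<N$. Equivalently, $s_*\le\dots\le s_N$.
- **(C3)** The points $(R_j,1/q_j)$ lie on the graph of a convex function.

All three hold when $N=2$, and (C1) implies (C3). A function $\phi$ of a positive variable is convex exactly when $d\mapsto d\,\phi(1/d)$ is convex. Thus (C3) says that the mean delay is convex in the delay. In particular, under (C3),
$$\frac{m_j-m_i}{d_i-d_j}\ge\frac{m_i-m_*}{d_*-d_i}>\frac{m_i-m_*}{m_*}>0\qquad(*<i<j).\tag{6}$$

*Example: outages under fading.* Suppose that a packet is decoded when its signal-to-noise ratio $X$, drawn independently for each packet, exceeds $2^{cR_j}-1$ for a constant $c>0$. If $\log\mathbb P(X>x)$ is concave, then (C1) holds, since a nonincreasing concave function of a convex function is concave. This covers Rayleigh fading, and Nakagami fading with shape parameter at least one, for every finite set of rates.

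### 4.1 Threshold Structure

#### 4.1.1 Main result

**Theorem 4.1.** *Let $N$ be arbitrary.*

*(i) For all parameters, $\zeta^*$ is optimal. It never uses a rate slower than $*$, and it uses rate $*$ exactly when the age is at least $\theta$, where $\theta\le\theta_{\max}$. In particular, if the fastest rate has minimum mean delay, it is optimal to use it always.*

*(ii) If (C1) or (C2) holds, then a stationary deterministic policy of threshold type is optimal.*

Under either condition, the source sends fast packets while its information at the destination is fresh. As the age grows, it moves to slower packets and ends at the rate of minimum mean delay.

#### 4.1.2 Proof of Theorem 4.1

Part (i) follows from Proposition 3.1 and Lemma 3.2. For part (ii), we start with a monotone-differences argument of the standard kind [9, 11].

**Lemma 4.2.** *Suppose that $s_*\le\dots\le s_k$ and that no rate $j>k$ is greedy at any age $a\ge\alpha$. Then $\zeta^*$ is nonincreasing on $[\alpha,\infty)$.*

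*Proof.* Let $*\le i<j\le k$. Since $s_i\le s_j$, we have $q_i>q_j$. The right derivative of $A_j-A_i$ is
$$d_j-d_i+p_jh'(a+d_j)-p_ih'(a+d_i)\ \ge\ d_j-d_i+(q_i-q_j)m_*=s_j-s_i\ge0 .$$
Hence, if $i$ is greedy at $a$ and $j$ is greedy at $b>a$, then $i$ is also greedy at $b$. The claim follows from the definition of $\zeta^*$. ∎

Taking $k=N$ and $\alpha=0$ proves the theorem under (C2). Under (C1), the sequence $s_j$ need not be monotone. We will show that the rates that break its monotonicity are never needed. This rests on two consequences of log-concavity.

**Lemma 4.3.** *Assume (C1), and put $\lambda_l=m_*/m_l$. Let $*<i<j$ and $x=d_j/d_i$.*

*(i) If $\lambda_j\ge1/3$, then $s_i\le s_j$.*

*(ii) If $\lambda_j<1/2$, then*
$$\max\Big\{\lambda_i,\frac12\Big\}\Big(1-\frac{(3-x)\lambda_j}{2\lambda_i}\Big)>\frac{1-x}2 .$$

*Proof.* See Appendix C. ∎

Assume (C1), and choose the time unit so that $m_*=1$. Then $\beta\le3/2$, and $m_*<\dots<m_N$ by (6). Put $K_j=h[d_j,d_j+d_*]$, which lies in $[1,3/2]$ by Lemma 3.2(iii). Let $k\ge*$ be the largest index with $m_k\le2K_k$. Since $m_k\le3$ and $s_*=0$, Lemma 4.3(i) gives $s_*\le\dots\le s_k$.

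We claim that no rate $j>k$ is greedy at an age $a\ge d_k$. Suppose that one is. Note that $m_j>2K_j\ge2$.

*Case 1: $k=*$.* By (3) and Lemma 3.2(iii),
$$W_j(a)/m_j\ge a-(d_*-d_j)/2>a/2 .$$
Also $W_j(a)\le K_ja$, because $a\ge d_*$. Thus $m_j<2K_j$, a contradiction.

*Case 2: $k>*$.* We first show that
$$h[d_j,d_k]\le3/2.\tag{7}$$
Let $l$ be greedy at age $0$, and put $T=h[0,d_l]$. By (3), $T=\beta-d_l/2$. If $d_l\le d_k$, then $h[d_j,d_k]\le T\le\beta$. Otherwise $*\le l<k$, so
$$m_l\le m_k\le2K_k\le2h[0,d_*]\le2T .$$
The function $A_l$ is nonnegative and vanishes at $0$, so its right derivative there is nonnegative. Therefore
$$h[d_j,d_k]\le h'(0)\le d_l+p_lh'(d_l)\le d_l+p_lT=T+d_l\Big(1-\frac T{m_l}\Big)\le T+\frac{d_l}2=\beta .$$
This proves (7).

Now put $\delta=d_k-d_j$ and $x=d_j/d_k$. Subtract (3) for $j$ from (3) for $k$. Since $A_k(a)\ge0=A_j(a)$ and $h$ is concave,
$$\lambda_kW_k(a)-\lambda_jW_j(a)\le\delta/2 .$$
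By (7),
$$W_j(a)-W_k(a)=\delta\big(h[d_j,d_k]-h[a+d_j,a+d_k]\big)\le\delta/2 .$$
Moreover, $W_k(a)\ge d_k\,h[d_k,2d_k]\ge d_kK_k$. Combining these three bounds with $K_k\ge1$, we get
$$(\lambda_k-\lambda_j)K_k\le\frac{(1-x)(1+\lambda_j)}2\le\frac{(1-x)(1+K_k\lambda_j)}2 ,$$
which rearranges to
$$K_k\lambda_k\Big(1-\frac{(3-x)\lambda_j}{2\lambda_k}\Big)\le\frac{1-x}2 .$$
But $K_k\lambda_k\ge\max\{\lambda_k,1/2\}$ and $\lambda_j<1/2$. This contradicts Lemma 4.3(ii) and proves the claim.

By Lemma 4.2, $\zeta^*$ is nonincreasing on $[d_k,\infty)$, where it takes values at most $k$. Consider the policy that uses rate $k$ below age $d_k$ and follows $\zeta^*$ elsewhere. It is of threshold type. From stage 1 onward its age is at least $d_k$, so it uses only greedy rates and is optimal. ∎

### 4.2 Fallback Structure for General Parameters

Age thresholds can fail without (C1) and (C2), as Section 5 shows. Monotonicity along consecutive failures holds much more widely.

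**Theorem 4.4.** *Let $N$ and the parameters be arbitrary.*

*(i) Let $i=\zeta^*(a)$. Suppose that $a+d_i\ge d_*$, or that $m_i\le2m_*$, or that (C3) holds. Then $\zeta^*(b)\le i$ for $b=a+d_i$ and for every $b\ge a+m_i$.*

*(ii) A fallback policy is optimal if (C3) holds, if $m_i\le2m_*$ for all $*<i<N$, or if $N\le3$.*

Thus, in every system, $\zeta^*$ can raise the rate after a failure only while the age is still below $d_*$. The proof combines the concavity of $h$ with an interchange of two consecutive transmissions, a device from scheduling theory [12].

**Lemma 4.5.** *Let $*\le i<j$, and put $\delta=d_i-d_j$, $\mu=m_j-m_i$ and $H=h[d_j,d_i]$. Suppose that*
$$m_i<2H\qquad\text{or}\qquad m_*\mu>\delta(m_i-m_*).\tag{8}$$
*If $i$ is greedy at $a$, then $j$ is not greedy at $b=a+d_i$, nor at any $b\ge a+m_i$.*

*Proof.* For an age $x$, write $y=x-\beta+d_j/2$, $T=h[x,x+d_j]$ and $T'=h[x+d_j,x+d_i]$. Define the affine functions
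$$\Phi(x)=y\mu-(H-m_i/2)\delta,\qquad I_l(x)=(x-\beta+d_l/2)m_l+h(d_l).$$
Then $A_l(x)=q_lI_l(x)+p_lh(x+d_l)-h(x)$ and $I_i-I_j=m_i\delta-\Phi$. Using $p_ld_l/q_l=m_l-d_l$ and $h(x+d_i)-h(x)=d_jT+\delta T'$, we obtain
$$\frac{A_i(x)}{q_i}-\frac{A_j(x)}{q_j}=-\Phi(x+T)+\frac\delta{q_i}\,(d_i+p_iT'-T).\tag{9}$$
Using $(p_j-p_i)d_id_j=q_iq_j(d_i\mu+m_i\delta)$, we obtain the interchange identity
$$A_j(x)+p_jA_i(x+d_j)-A_i(x)-p_iA_j(x+d_i)=q_iq_j\,\Phi(x+d_i).\tag{10}$$
Suppose that $i$ is greedy at $a$ and that $j$ is greedy at one of the stated ages $b$.

*Step 1: $\mu>0$ and $\Phi(b)\ge0$.* Take $x=a$. The right derivative of $A_i$ at $a$ is nonnegative, so
$$T\le h'(a)\le d_i+p_ih'(a+d_i)\le d_i+p_iT' .$$
Since $T'\le T$, this gives $T\le m_i$. By (9), it also gives
$$\Phi(a+T)=(y+T)\mu-(H-m_i/2)\delta\ge0.\tag{11}$$
By (3), $y+T\ge W_j(a)/m_j\ge0$. Hence the first alternative in (8) forces $\mu>0$. The second does so directly. Thus $\Phi$ is increasing, and (11) yields $\Phi(b)\ge0$ when $b\ge a+m_i$. When $b=a+d_i$, the same inequality follows from (10).

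*Step 2: contradiction.* Now take $x=b$. The left side of (9) is nonnegative and $T'\le T$, so $\Phi(b)+T\mu\le\delta(m_i-T)$. Since $T\ge m_*$,
$$m_*\mu\le\delta(m_i-m_*).$$
This excludes the second alternative in (8), so $m_i<2H$. Then $\Phi(b)\ge0$ gives $y>0$, and
$$y(m_j-m_*)\ge y(m_i-m_*)\ge\frac{m_*y\mu}\delta\ge m_*\Big(H-\frac{m_i}2\Big).\tag{12}$$
On the other hand, (3) gives $(y+T)m_j=W_j(b)$. We bound $W_j(b)$ using $G(b+d_j)\ge0$, $h[d_j,d_*]\le H$ and $d_*<m_*$:
$$(y+m_*)m_j\le W_j(b)\le\Big(H-\frac{m_*}2\Big)(d_*-d_j)+m_*(y+m_*)\le m_*\Big(y+H+\frac{m_*}2\Big).$$
Therefore $y(m_j-m_*)\le m_*(H+m_*/2-m_j)<m_*(H-m_i/2)$, contradicting (12). ∎

*Proof of Theorem 4.4.* (i) Suppose that $j=\zeta^*(b)>i$. It suffices to verify (8). We have $a+d_i\le b<\theta$, so $i>*$. Since $G$ is strictly decreasing on $[0,\theta]$, both $H$ and $h[a,a+d_i]$ exceed $m_*$.

- If $m_i\le2m_*$, then $m_i<2H$.
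- If $a+d_i\ge d_*$, then (3) and Lemma 3.2(iii) give $W_i(a)/m_i>a-(d_*-d_i)/2\ge a/2$. As $W_i(a)\le Ha$, again $m_i<2H$.
- If (C3) holds, then (6) gives the second alternative in (8).

(ii) The first two cases follow from (i), and the second covers $N\le2$. Appendix D treats $N=3$. ∎

### 4.3 Computing an Optimal Policy

Theorem 4.1(i) reduces the problem to a finite one without approximation. We may fix rate $*$ at all ages $a\ge\theta_{\max}$. From such an age, the system reaches age $d_*$ after mean time $m_*$ and accumulates mean area $m_*(a+m_*-d_*/2)$. Treating this as one transition leaves a finite semi-Markov decision process. It is unichain, since $d_*$ is reachable from every state under every policy, and it can be solved by linear programming [11, Chapter 11]. For integer delays it has at most $\theta_{\max}+d_1$ states.

This number can be exponential in the input length. Unless P = NP, no exact method runs in polynomial time on all instances.

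**Theorem 4.6.** *Given $N$, rational parameters and a rational number $c$, it is NP-hard to decide whether the optimal average age is at most $c$. This holds even for integer delays with $p_1<\dots<p_N$ and $m_1<\dots<m_N<2m_1$.*

*Proof.* See Appendix F. ∎

## 5 A Discussion on the Assumptions

We say that a sequence of events $E_n$ has *positive frequency* if $\liminf_t t^{-1}\sum_{n<t}\mathbb P(E_n)>0$.

**Theorem 5.1.** *Let $\varepsilon>0$.*

*(i) There is a three-rate system with $p_1<p_2<p_3$ and $m_1<m_2<m_3<(1+\varepsilon)m_1$ in which no threshold policy is optimal. For some integer $L$, every optimal causal policy uses rates $3,2,3$ at ages $L-2,L-1,L$, respectively, each with positive frequency. The system satisfies (C3), and it satisfies (C2) with the right side multiplied by $1-\varepsilon$.*

*(ii) There is a four-rate system with $p_1<\dots<p_4$ and $m_1<m_2<m_3=m_4<(2+\varepsilon)m_1$ in which no fallback policy is optimal. Every optimal causal policy follows a failure at rate 3 by a transmission at rate 4 with positive frequency.*

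*Proof.* See Appendix G. ∎

Part (i) disproves the prediction in [9, Section 5] for $m_1\le\dots\le m_N$. It also shows that Theorem 4.1(ii) fails if (C1) is weakened to (C3), or if the constant in (C2) is lowered. The companion prediction for $m_1\ge\dots\ge m_N$ is true by Theorem 4.1(i).

Part (ii) shows that neither the factor two nor the bound $N\le3$ in Theorem 4.4(ii) can be increased. Both examples have small success probabilities. They concern exact optimality, and we do not claim that threshold policies lose much in them.

## 6 Conclusion

We extended the optimality of age thresholds from two rates to any number of rates with log-concave success probabilities. For arbitrary parameters, an optimal policy never speeds up after a failure once the age has reached $d_*$. Ordered mean delays alone do not guarantee thresholds, and exact optimization is NP-hard in general. We leave open whether the log-concave case admits an exact polynomial-time algorithm.

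## References

[1] S. Kaul, M. Gruteser, V. Rai and J. Kenney. Minimizing age of information in vehicular networks. *IEEE SECON*, 2011.

[2] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal and N. B. Shroff. Update or wait: How to keep your data fresh. *IEEE Transactions on Information Theory*, 2017.

[3] W. J. Lee and C.-C. Wang. AoI-optimal scheduling for arbitrary K-channel update-through-queue systems. *IEEE ISIT*, 2024.

[4] A. U. Atasayar, A. Li, Ç. Arı and E. Uysal. Fresh data delivery: Joint sampling and routing for minimizing the age of information. *ACM MobiHoc*, 2025.

[5] N. Akar, I. Cosandal and S. Ulukus. Age of information with age-dependent server selection. arXiv:2512.18457.

[6] K. Huang, W. Liu, Y. Li, A. Savkin and B. Vucetic. Wireless feedback control with variable packet length for industrial IoT. arXiv:2005.13321.

[7] J. Pan, A. M. Bedewy, Y. Sun and N. B. Shroff. Age-optimal scheduling over hybrid channels. arXiv:2012.09403.

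[8] M. Wegener and E. A. Jorswieck. Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules. arXiv:2608.02231.

[9] G. Yao, A. M. Bedewy and N. B. Shroff. Battle between rate and error in minimizing age of information. arXiv:2012.09351.

[10] A. Kamerman and L. Monteban. WaveLAN-II: A high-performance wireless LAN for the unlicensed band. *Bell Labs Technical Journal*, 1997.

[11] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[12] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 1956.

[13] P. J. Schweitzer. Iterative solution of the functional equations of undiscounted Markov renewal programming. *Journal of Mathematical Analysis and Applications*, 1971.

[14] G. S. Lueker. Two NP-complete problems in nonnegative integer programming. Technical report, Princeton University, 1975.

[15] C. H. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.

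## Appendix A: Proof of Proposition 3.1

Let $\mathcal H$ be the set of concave functions on $[0,\infty)$ that vanish at $0$ and have all chord slopes in $[m_*,\max_jm_j]$. It is nonempty, convex, and compact under pointwise convergence. Following Schweitzer's transformation [13], put $\tau_j=d_N/d_j\in(0,1]$ and
$$(\mathcal Th)(a)=\min_j\Big\{(1-\tau_j)h(a)+\tau_j\big[ad_j+\tfrac12d_j^2+q_jh(d_j)+p_jh(a+d_j)\big]\Big\}.$$
Each expression in the minimum is concave. Since $d_j=q_jm_j$, its slopes are convex combinations of $m_j$ and slopes of $h$. Hence $h\mapsto\mathcal Th-(\mathcal Th)(0)$ maps $\mathcal H$ into itself. The map is continuous, because each output value depends continuously on finitely many values of $h$.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Let $h$ be one, and set $\beta=(\mathcal Th)(0)/d_N$. Then $\min_j\tau_jA_j(a)=0$, and so $\min_jA_j(a)=0$.

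Under any causal policy,
$$\mathbb E[A_{u_n}(a_n)]=\mathbb E\big[(a_n-\beta)d_{u_n}+\tfrac12d_{u_n}^2\big]+\mathbb E[h(a_{n+1})]-\mathbb E[h(a_n)].$$
Also $\mathbb E[a_{n+1}]\le(\max_jp_j)\mathbb E[a_n]+d_1$, so $\mathbb E[h(a_n)]$ is bounded. Summing over $n<t$ and dividing by $\sum_{n<t}\mathbb E[d_{u_n}]\ge td_N$ proves (2). ∎

## Appendix B: Proof of Lemma 3.2

(i) The function $G$ is convex and nonincreasing by the properties of $h$. For $j=*$, equation (5) reads
$$A_*(a)=G(a)-p_*G(a+d_*).\tag{13}$$
Thus $G(a)\ge p_*^nG(a+nd_*)$ for all $n$. The right side tends to zero because $G$ is Lipschitz.

(ii) By (i), (5) and $d_j/m_*\ge q_j$,
$$A_j(a)\ge s_ja-\tfrac12d_j(d_*-d_j)-q_j\big(G(d_j)-G(d_*)\big).\tag{14}$$
The right side is positive when $d_j>d_*$.

(iii) The upper bound follows from (4). If $l$ is greedy at $0$, then $d_l\le d_*$, and (3) gives $h[0,d_*]\le h[0,d_l]=\beta-d_l/2$.

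(iv) For $j>*$, part (iii) gives
$$G(d_j)-G(d_*)=(d_*-d_j)\big(h[d_j,d_*]-m_*\big)\le(d_*-d_j)d_*/2 .$$
By (14), $A_j(a)>0$ for $a>\theta_{\max}$, so rate $*$ is greedy at those ages. By (13) and (i), rate $*$ is greedy at $a$ exactly when $G(a)=0$. This zero set is a half-line $[\theta,\infty)$. Convexity makes $G$ strictly decreasing up to its first zero. ∎

## Appendix C: Proof of Lemma 4.3

Let $f(v)=ve^{1-v}$. This function increases on $(0,1]$ and decreases on $[1,\infty)$, with $f(1)=1$. Put $\gamma=\log(q_i/q_j)/(R_j-R_i)$. By (C1), $q_*\le q_ie^{\gamma(R_i-R_*)}$. Since $q_*>q_i$, we have $\gamma>0$.

Set $\kappa=\gamma R_i$ and $z=\gamma R_j$, so that $x=\kappa/z$. As $\lambda_l=m_*q_lR_l$, there is $c>0$ with
$$\lambda_i=cf(\kappa),\qquad\lambda_j=cf(z),\qquad1=\lambda_*\le cf(\gamma R_*).$$
It follows that $c\ge1$. Also $f(\gamma R_*)>f(\kappa)$ and $\gamma R_*<\kappa$, so $\kappa>1$.

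(i) Since $s_l=d_l(1-\lambda_l)$,
$$s_j-s_i=\gamma\int_\kappa^z\frac{cvf(v)-1}{v^2}\,dv .$$
On $[1,3]$, the log-concave function $vf(v)$ is at least $1$, because its endpoint values are $1$ and $9e^{-2}>1$. For $3\le v\le z$, we have $cvf(v)\ge3\lambda_j\ge1$. The integral is therefore nonnegative.

(ii) We have $f(z)\le\lambda_j<1/2<f(5/2)$, so $z>5/2$. Let $5/2\le v<z$ and $u=z/v$. Then
$$u\cdot\frac{3u-1}2<e^{u-1}e^{3(u-1)/2}\le e^{v(u-1)} .$$
Since $f(z)/f(v)=ue^{-v(u-1)}$, this says that
$$\frac{3-v/z}2\,f(z)<\frac vz\,f(v).\tag{15}$$
If $\kappa\ge5/2$, taking $v=\kappa$ gives $1-(3-x)\lambda_j/(2\lambda_i)>1-x$, which proves the claim.

Now let $1<\kappa<5/2$. Because $\lambda_i\ge f(\kappa)$, it suffices to show that $\varphi(\kappa)>0$, where
$$\varphi(v)=f(v)-\frac{3-v/z}2f(z)-\frac{1-v/z}2 .$$
By (15) and $f(5/2)>1/2$, we have $\varphi(5/2)>0$. Next, $\varphi(1)>0$ is equivalent to $f(z)<(z+1)/(3z-1)$. We check this in three ranges.

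- For $z\le3$, the right side is at least $1/2>f(z)$.
- For $3\le z\le5$, it is at least $3/7>f(3)\ge f(z)$.
- For $z\ge5$, it exceeds $1/3>f(5)\ge f(z)$.

Finally, $f$ lies above its chord on $[1,5/2]$. Indeed, the chord has slope greater than $-0.3$, whereas $f'\le f'(5/2)<-0.33$ on $[2,5/2]$. So $f$ is above the chord on $[2,5/2]$, and its concavity on $[1,2]$ covers the rest. Since $\varphi-f$ is affine, $\varphi$ also lies above its chord. Hence $\varphi(\kappa)>0$. ∎

## Appendix D: Proof of Theorem 4.4 for Three Rates

By part (i) of the theorem, $\zeta^*$ can violate the fallback property only if $*=1$ and a failure at rate 2 is followed by rate 3. We use the notation of Lemma 4.5 with $i=2$ and $j=3$. If $m_2<2H$, that lemma excludes a violation. If $\theta\le d_1$, always using rate 1 is optimal.

So assume that $m_2\ge2H$ and $\theta>d_1$. Some $l\in\{2,3\}$ is greedy at $d_1$. Then (3) and Lemma 3.2(iii) give
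$$d_1/2<W_l(d_1)/m_l\le Hd_1/m_l .$$
Hence $l=3$ and $m_3<2H\le m_2$. We show that rate 2 is not greedy at any age $a\ge d_3$.

*Case 1: $a\ge\delta$.* If rate 2 were greedy at $a$, then (11), whose derivation does not use (8), would give
$$(y+T)(m_2-m_3)\le(m_2/2-H)\delta<(m_2-m_3)\delta/2 .$$
But (3) gives $y+T\ge W_3(a)/m_3\ge H\delta/m_3>\delta/2$, a contradiction.

*Case 2: $d_3\le a<\delta$.* Here $2d_3<d_2$. Put $g(t)=t-\beta+h'(t)$, so that
$$A_l(a)=\int_a^{a+d_l}g(t)\,dt-q_lW_l(a).$$
From $A_3(a)\ge0$ and $W_3(a)\ge W_2(a)$, we get $\int_a^{a+d_3}g\ge d_3W_2(a)/m_3$. For $t\ge a+d_3$, concavity gives
$$W_3(t)\ge\big[h(a+2d_3)-h(2d_3)\big]+\big[h(2d_3)-h(d_3)\big]\ge W_2(a)+Hd_3 .$$
By (3), $g(t)\ge W_3(t)/m_3-d_3/2>W_2(a)/m_3$ for these $t$. Thus $A_2(a)>d_2W_2(a)(1/m_3-1/m_2)>0$.

Consequently, the policy that uses rate 3 below $\theta$ and rate 1 elsewhere is greedy at all ages $a\ge d_3$. It is an optimal fallback policy. ∎

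## Appendix E: Systems with Small Success Probabilities

Theorems 4.6 and 5.1 use the same construction. Fix the delays, let $\lambda_1=1$, and fix $\lambda_j\in(0,1)$ for $j\ge2$. For $0<\eta<1/d_1$, set $q_j=\eta\lambda_jd_j$. Then $*=1$ and $m_j=1/(\eta\lambda_j)$. Neither $s_j=d_j(1-\lambda_j)$ nor $r_j$ depends on $\eta$. Put $\Theta=d_1/(1-\max_{j\ge2}\lambda_j)$.

A *word* is a finite, possibly empty, sequence of letters from $\{2,\dots,N\}$. A letter $j$ started at age $x$ earns $r_j(x)$ and advances the age to $x+d_j$. Let $V_w(a)$ be the total earned by the word $w$ started at age $a$, and let $V(a)=\max_wV_w(a)$.

Rewards are negative at ages above $\Theta$. So every maximizer lies in the finite set $\mathcal W(a)$ of words whose letters all start at ages at most $\Theta$. Replacing adjacent letters $ji$ by $ij$ changes the value by $d_id_j(\lambda_j-\lambda_i)$. Hence, as in Smith's rule [12], *the values $\lambda_j$ are nondecreasing along a maximizer.*

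A *greedy word* from $a$ is obtained by choosing greedy rates along consecutive failures, stopping as soon as the age is at least $\theta$.

**Lemma E.1.** *We have $G(0)\le d_1\Theta/2$ and $|G(a)-V(a)|\le\eta d_1\Theta^2$. For fixed $a$ and all sufficiently small $\eta$, every greedy word from $a$ is a maximizer.*

*Proof.* Since $d_1\le m_j$, we have $\theta_{\max}\le\Theta$. Hence greedy words belong to $\mathcal W(a)$, and Lemma 3.2 gives $G(0)=\Theta(h[0,\Theta]-m_1)\le d_1\Theta/2$. By (5),
$$G(x)-G(x+d_j)=r_j(x)+A_j(x)+e_j(x),$$
where $e_j(x)=q_j\big(G(d_j)-G(x+d_j)\big)-\eta d_jG(d_1)$ satisfies $|e_j(x)|\le\eta d_jG(0)$.

A word in $\mathcal W(a)$ lasts at most $2\Theta$, so its errors total at most $\xi=\eta d_1\Theta^2$ in absolute value. Summing along a maximizer gives $G(a)\ge V(a)-\xi$. Summing along a greedy word $w$ gives $G(a)\le V_w(a)+\xi$. These two inequalities prove the bound. They also prove the last claim, since $\mathcal W(a)$ is finite and independent of $\eta$. ∎

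**Lemma E.2.** *In these systems, consider a finite sequence of transmissions and outcomes that starts at age $d_1$. If each of its rates is the only greedy rate at the age where it is used, then the sequence has positive frequency under every optimal causal policy.*

*Proof.* By (2), optimality implies $t^{-1}\sum_{n<t}\mathbb E[A_{u_n}(a_n)]\to0$. By (14), there is $a'$ such that $A_j(a)\ge1$ for all $j\ge2$ and $a\ge a'$. Ages of at least $a'$ have positive frequency, because every transmission fails with probability at least $\min_jp_j$. At these ages, rates other than 1 have frequency zero. So rate 1, and therefore age $d_1$, has positive frequency.

Likewise, a non-greedy rate has frequency zero at any fixed age. Both outcomes of a transmission have positive probability, so the claim follows by induction on the length of the sequence. ∎

## Appendix F: Proof of Theorem 4.6

Given integers $B>d_2>\dots>d_N\ge1$, it is NP-complete to decide whether $B$ is a nonnegative integer combination of $d_2,\dots,d_N$ [14], [15, Chapter 15]. Apply Appendix E with
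$$d_1=54B^3,\qquad\epsilon_j=\frac{2B+d_j}{4d_1},\qquad\lambda_j=\frac12+\epsilon_j\quad(j\ge2),\qquad\eta=\frac1{256\,d_1^3}.$$
The parameters have polynomial length and satisfy the stated orderings. Since $\epsilon_j\le3B/(4d_1)\le1/4$, we have $\Theta\le4d_1$. Lemma E.1 then gives $|G(d_1)-V(d_1)|\le1/16$.

Let $\psi(z)=(B^2-(z-B)^2)/4$. Expanding the definition of $r_j$,
$$r_j(d_1+z)=d_j\Big(\frac B2-\frac{d_j}4-\frac z2+\epsilon_jz\Big)=\psi(z+d_j)-\psi(z)+\epsilon_jd_jz .$$
A word of duration $Z$ started at $d_1$ therefore earns $\psi(Z)$ plus a remainder in $[0,3BZ^2/(8d_1)]$. The last letter of a maximizer has nonnegative reward, so it starts at $z\le2B$. A maximizer thus has $Z\le3B$ and remainder at most $1/16$.

If $B$ is representable, then $G(d_1)\ge B^2/4-1/16$. Otherwise $|Z-B|\ge1$ for every word, and $G(d_1)\le B^2/4-1/8$. By (4), $B$ is representable exactly when
$$\beta\le\frac1\eta+\frac{d_1}2-\eta\Big(\frac{B^2}4-\frac1{16}\Big).\qquad∎$$

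## Appendix G: Proof of Theorem 5.1

**(i)** Let $L\ge12$ be even. Apply Appendix E with
$$(d_1,d_2,d_3)=(9,3,2),\qquad s_2=\frac9{L+1/2},\qquad s_3=\frac7{L+3/4},\qquad\lambda_j=1-\frac{s_j}{d_j}.$$
Then $p_1<p_2<p_3$, and
$$\frac{m_2}{m_1}=1+\frac3{L-5/2},\qquad\frac{m_3}{m_1}=1+\frac{7/2}{L-11/4}.$$
So $m_1<m_2<m_3$, and $(m_2-m_1)/6<(m_3-m_1)/7$, which is (C3). As $L\to\infty$, we have $m_3/m_1\to1$ and $m_1q_j\to d_j$. This gives the two properties involving $\varepsilon$ for large $L$.

Put $\sigma=s_2/s_3$, and note that $9/7<\sigma<21/16$. In units of $s_3$, at age $L-u$ the letter 3 earns $u+3/4$ and the letter 2 earns $\sigma(u+1/2)$.

Consider a maximizer from an integer age at most $L$. Its last letter starts at an age at most $L$, since otherwise deleting it would help. It ends above $L$, since otherwise appending a 3 would help. Its 3s precede its 2s. It cannot end in $22$: that pair would start at $L-u$ with $u\ge3$ and earn $\sigma(2u-2)$, whereas $333$ earns $3u-15/4>\sigma(2u-2)$. So a maximizer consists of 3s, possibly followed by one 2.

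- From age 9, it uses 3s until the age is $L-1$. It then ends with $3$ or $2$, earning $7/4$ or $3\sigma/2$. The second is strictly larger.
- From age 2, it uses 3s until the age is $L-2$. It then ends with $33$, $32$ or $2$, earning $7/2$, $11/4+\sigma/2$ or $5\sigma/2$. The first is strictly largest.

By Lemma E.1, for small $\eta$ these two maximizers are the only greedy words from ages 9 and 2. In particular, rate 3 is the only greedy rate at age 9, and its success leads to age 2. Lemma E.2 now shows that every optimal policy uses rate 2 at age $L-1$, and rate 3 at ages $L-2$ and $L$, with positive frequency.

**(ii)** Choose $\lambda\in[0.49,0.5)$ with $1/\lambda<2+\varepsilon$. For small $\rho>0$, apply Appendix E with
$$(d_1,d_2,d_3,d_4)=(12,\,6,\,1+\rho,\,1-\rho),\qquad\lambda_2=\frac{8-7\lambda}6,\qquad\lambda_3=\lambda_4=\lambda .$$
The stated orderings hold. Call the letters 3 and 4 *short*.

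First evaluate words at $\rho=0$. A short letter earns $11/2-(1-\lambda)a$, which is negative for $a\ge11$. The letter 2 earns $r_2(a)=18-(7\lambda-2)a$, with $0<r_2(12)\le0.84$ and $r_2(13)<0$. So the only maximizer from age 12 is the word $2$.

From age 6, short letters precede 2s in a maximizer. A maximizer contains a 2, since otherwise it would end by age 11 and appending a 2 would help. The only candidate with more than one 2 is $22$. Let $v_n$ be the value of $n$ short letters followed by one 2. Then
$$v_{n+1}-v_n=\tfrac32-\lambda-(1-\lambda)n ,$$
which is positive for $n\le1$ and negative for $n\ge2$. The word $22$ earns at most $v_0+0.84$, whereas $v_2=v_0+2-\lambda$. So the maximizers consist of exactly two short letters followed by a 2.

Only finitely many words compete, and their values are continuous in $\rho$. Hence, for small $\rho>0$, the maximizer from age 12 is still $2$, and every maximizer from age 6 still has this form. If the two short letters have lengths $1+u$ and $1+u'$, the word earns
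$$v_2-\tfrac12(u^2+u'^2)-(1-\lambda)uu' .$$
As $u,u'\in\{\rho,-\rho\}$, the maximizers from age 6 are exactly $342$ and $432$.

Fix such a $\rho$, and let $\eta$ be small. For the pair $(i,j)=(3,4)$ in (10), we have $\mu=0$. By Lemma E.1 and $\lambda<1/2$,
$$H\le\frac1\eta+\frac{d_1\Theta}{4\rho}<\frac1{2\lambda\eta}=\frac{m_3}2 .$$
Thus $\Phi$ is a positive constant, and (10) gives $A_4(6)+p_4A_3(6+d_4)>0$. So $432$ is not a greedy word. By Lemma E.1, the only greedy words from ages 12 and 6 are $2$ and $342$.

Apply Lemma E.2 to a success at rate 2, then a failure at rate 3, then a transmission at rate 4. This sequence has positive frequency under every optimal policy. ∎
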